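# The Cost Of Closing The Duality Gap In Constrained Stochastic Shortest Path Problems With Deterministic Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained stochastic shortest path problem (C-SSP) with deterministic policies can be solved by relaxing its constraints and listing policies in order of Lagrangian value until the duality gap is closed. The anytime algorithm of Hong and Williams does this with up to $n$ unconstrained solves per listed policy, where $n$ is the number of states. These solves are so similar that one would expect them to share most of their work.

In this paper, we study how much can be shared. Let $m\ge n$ be the number of transitions, and let $k$ be polynomial in $m$. We first prove, unconditionally, that a linear program describing all but the $k$ best policies can require $km^{2-o(1)}$ inequalities, which matches the decomposition used by Hong and Williams. Next, a polynomial improvement on time $km^2$, for listing $k$ policies or for closing a gap that contains $k$ policies, would give an exponential speed-up for circuit satisfiability. Both results hold with an expected horizon of two steps. Finally, we allow a relative error $\epsilon$ in the excess of a policy over the optimum. For expected horizon at most $H$, we give a listing algorithm that takes $\tilde O(mH^2/\epsilon)$ time per policy. For constant $H$ and $\epsilon=m^{-\beta}$ with $0<\beta\le1$, its exponent is optimal unless formula satisfiability has an exponential speed-up.

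*Keywords:* Constrained stochastic shortest path problem, $k$-best policies, extension complexity, fine-grained complexity

## 1. Introduction

An agent that plans under uncertainty often has to respect a budget on risk or fuel, and its operator often requires a plan that involves no coin flips. The C-SSP with deterministic policies models this situation, and it is NP-hard [1]. Hong and Williams [2] solve it in two stages. The first stage chooses a Lagrangian multiplier. The second lists the policies of the resulting unconstrained problem (SSP), best first, until no unlisted policy can beat the incumbent.

The running time of the second stage is the number of policies in the gap times the cost of producing one. NP-hardness explains why the first factor can be large, but it says nothing about the second. To produce a policy, the algorithm solves one modified SSP for each state at which the previous policy could be changed. Even when a solve takes nearly linear time, $k$ policies take about $knm\le km^2$ operations.

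Our main contribution is to determine how far this bound can be improved as a function of $k$ and $m$.

1. **Linear programs.** The algorithm splits the unlisted policies into subproblems, and together these form a linear program of size $O(knm)$. We construct SSPs on which every linear description of the unlisted policies has size $km^{2-o(1)}$ (Theorem 3.1). No hypothesis is needed.
2. **Running time.** A polynomial improvement on $km^2$ would decide the satisfiability of a circuit $\Phi$ with $v$ inputs in time $2^{(1-\delta)v}|\Phi|^{O(1)}$ for some $\delta>0$. This also applies to C-SSP algorithms that never list policies. If the order may have relative error $\epsilon=m^{-\beta}$, a polynomial improvement on $km/\epsilon$ would do the same for formulas (Theorem 3.2).
3. **A matching algorithm.** With relative error $\epsilon$ and expected horizon $H$, the $n$ solves can be replaced by two solves and local problems of total size $O(mH/\epsilon)$ (Theorem 4.1). The gap can still be closed exactly, by listing the policies in a gap that is $1+\epsilon$ times wider (Corollary 4.1).

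Thus, for constant horizon and under the stated hypotheses, a policy costs $m\cdot\min\{m,1/\epsilon\}$ up to subpolynomial factors, even when the cost is amortized over polynomially many policies.

### 1.1. Related work

Closing a Lagrangian gap by enumeration goes back to Handler and Zang [3], and the enumeration in [2] is that of Yen and Lawler [4, 5]. Later work speeds up the Lagrangian stage [6] and approximates history-dependent deterministic policies [7]. Neither addresses the cost of enumeration.

Dai and Goldsmith [8] rank policies as maps on all states, in which case each new policy differs from an earlier one in a single state. The algorithm of [2] instead identifies policies that agree on their reachable states. One changed action can then expose a new region that has to be optimized. For acyclic problems, linear time per solution suffices [9], so the extra factor in our bounds is caused by loops.

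For deterministic graphs, the second shortest simple path is as hard as all-pairs shortest paths [10]. That bound is not multiplied by $k$. Bernstein [11] lists simple paths within relative error $\epsilon$ in $\tilde O(m/\epsilon)$ time per path, and our algorithm is a stochastic counterpart. It combines a one-state switch, in the spirit of [8], with the backward push method of Andersen et al. [12].

Angulo et al. [13] give extended formulations for polytopes with forbidden vertices, including bounds of the form $O(knm)$ for 0-1 polytopes. We know of no earlier matching lower bound. The last step of our proof uses the Frankl–Wilson polynomial method [14] in the manner of Kwan, Sauermann and Zhao [15].

Circuits were encoded as decision processes in [16], and formula satisfiability was used as a basis for fine-grained bounds in [17]. Subexponential algorithms for fixed-width CNF formulas have recently been reported (see [18]), so we do not use the exponential time hypothesis or its strong form. We know of no exponential speed-up for general formulas or circuits. For circuits, a deterministic one would imply $\mathrm{NEXP}\not\subseteq\mathrm{P/poly}$ [19].

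### 1.2. Organization

Section 2 fixes the notation. Section 3 presents the construction and both lower bounds. Section 4 presents the approximate listing algorithm, and Section 5 concludes.

## 2. Background

### 2.1. Stochastic shortest path problem

An SSP has finitely many states, an initial state $\bar s$, absorbing cost-free goals, finite action sets $\mathcal A(s)$, transition probabilities $T(s,a,s')$, and costs $C(s,a)>0$ at non-goal states. We write $n$ for the number of non-goal states. The *size* $m$ is the number of triples with $s$ non-goal and $T(s,a,s')>0$.

A policy assigns one action to each state. It is *proper* from a state if it reaches a goal from there with probability one. As in [2], we list only policies that are proper from $\bar s$, and we count two policies as the same if they agree on the states they reach from $\bar s$. An SSP has *horizon* $H$ if every policy reaches a goal from every state in at most $H$ expected steps.

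Let $V^\pi$ be the value function of $\pi$ and $V^*$ the optimal value function. Write $J(\pi)=V^\pi(\bar s)$ and $J^*=V^*(\bar s)$. The *excess* of $\pi$ is $e(\pi)=J(\pi)-J^*$. The probability that $\pi$ ever visits $s$ when started at $t$ is $h^\pi(t,s)$, and $h^\pi(s)=h^\pi(\bar s,s)$.

We use two standard facts about nonnegative costs, with infinite values allowed [20].

- One policy is optimal from all states at once, even among history-dependent strategies.
- If $W\ge0$ and $W(s)\ge C(s,\pi(s))+\sum_tT(s,\pi(s),t)W(t)$ at every non-goal state, then $V^\pi\le W$.

**Definition 2.1.** (Ranking) A sequence of distinct policies $\pi_1,\pi_2,\dots$ is an *$(\epsilon,\xi)$-ranking* if, for every $j$,
$$e(\pi_j)\le(1+\epsilon)\min\{e(\pi):\pi\notin\{\pi_1,\dots,\pi_{j-1}\}\}+\xi .$$

The parameter $\xi$ is a numerical tolerance, like that of value iteration. The error $\epsilon$ is relative to the excess, which is more demanding than an error relative to the total cost.

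### 2.2. Constrained stochastic shortest path problem

A C-SSP has a primary cost $C_0>0$, secondary costs $C_1,\dots,C_N\ge0$, and bounds $\Delta_1,\dots,\Delta_N$. Let $f(\pi)$ be the expected primary cost, and let $g_i(\pi)$ be the expected $i$-th cost minus $\Delta_i$. We assume that some policy is feasible, i.e., has $g(\pi)\le0$, and we write $f^*$ for the optimum. A *$\xi$-solution* is a policy with $f\le f^*+\xi$ and $g_i\le\xi$ for all $i$.

For $\lambda\ge0$, let $L(\lambda,\pi)=f(\pi)+\lambda^\top g(\pi)$ and $L(\lambda)=\min_\pi L(\lambda,\pi)$. The excess in the SSP with cost $C_0+\sum_i\lambda_iC_i$ is $e(\pi)=L(\lambda,\pi)-L(\lambda)$. The *gap* is $\Gamma=f^*-L(\lambda)$, and $K(\theta)$ is the number of policies with excess at most $\theta$. The second stage of [2] lists every policy with excess below $\Gamma$, and at most $K(\Gamma)+1$ policies in all.

### 2.3. Candidate generation

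A policy can be revealed one state at a time, in breadth-first order from $\bar s$. A *prefix* $\nu$ is a sequence of state-action pairs obtained in this way that leaves some discovered non-goal state unassigned. The first such state is denoted by $s_\nu$. Every policy that extends $\nu$ reaches $s_\nu$ with positive probability.

The prefixes of the listed policies form a tree. The *cell* of a node $\nu$ is the SSP in which the pairs of $\nu$ are fixed, and every action taken at $s_\nu$ by a listed extension of $\nu$ is blocked. Each unlisted policy belongs to exactly one cell, namely that of the node where it leaves the tree.

After $k$ policies there are at most $kn$ cells. The algorithm of [2] solves them all and takes its next policy from the best one. With horizon $H$ and costs at most $C_{\max}$, value iteration turns this into a $(0,\xi)$-ranking in $\tilde O(nmH)$ time per policy. Here and below, $\tilde O$ hides logarithms of $k,m,H,C_{\max},1/\epsilon$ and $1/\xi$.

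### 2.4. Linear descriptions

The occupation measure $x^\pi$ records the expected number of uses of each state-action pair, so every expected cost is linear in it. The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear program whose feasible region projects onto the polytope $P$. It does not increase under taking faces or linear images.

We use Yannakakis' theorem [21] in the following form. If the entries of a matrix are the slacks of valid inequalities of $P$ at points of $P$, then the matrix is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices.

When all policies are proper, the occupation measures of a cell span a flow polytope with at most $m$ inequalities. Balas' formulation of a union [22] therefore describes the convex hull of the unlisted policies with at most $kn(m+1)$ inequalities.

## 3. Lower Bounds for Closing the Gap

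### 3.1. Overview of the construction

We divide $v$ Boolean variables into sets $X,Y,Z$, with $Y$ nonempty. The cheap policies will number about $2^{|X|}$. Each of them is followed in the ranking by candidates indexed by assignments to $Y$ and $Z$, and the instance has size about $2^{|Y|}+2^{|Z|}$.

The difficulty is to make the cost of a candidate depend on all three assignments, although a state cannot remember earlier decisions. Loops provide this memory. The policy pays a toll at the state that represents its chosen assignment, and it pays nothing at the states that represent the alternatives. A later part of the instance tests the choice by returning to these states. Because the policy is stationary, a failed test makes it pay the toll again.

### 3.2. Selecting an assignment

Every action ends the process at a goal with probability $1/2$. With the remaining probability, it makes the move described below. Every action costs $1$ plus a *toll*, which is zero unless stated. Thus every policy takes exactly two steps in expectation, and the horizon is $2$.

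Split $X$ into $d-1=O(\sqrt v)$ nonempty blocks $B_1,\dots,B_{d-1}$ of at most $\lceil\sqrt v\rceil$ variables, and let $B_d=Y$. Put
$$b=2^{\lceil\sqrt v\rceil},\qquad u_j=2^{|B_j|},\qquad p_j=2^{1-2j}\ \ (j<d),\qquad p_d=2^{1-2d}/u_d .$$
The states are as follows, with $\bar s=c_1$.

- The *idle state* $\bot$ has one action, which returns to $\bot$. The *false state* has one action, with toll $1$, which moves to $\bot$.
- For $j<d$, the state $c_j$ has one action for each assignment $\alpha$ of $B_j$, which moves to $t_{j,\alpha}$.
- The state $c_d$ has one action, which moves to $t_{d,\alpha}$ for a uniformly random assignment $\alpha$ of $B_d$.
- Each *toll state* $t_{j,\alpha}$ has two actions. *Stop* moves to $\bot$. *Go* has toll $1/p_j$ and moves to $c_{j+1}$.
- The *hub* $c_{d+1}$ has one action for each assignment $z$ of $Z$, which moves to the root of a *checker* for $z$.
- For a variable $i\in B_j$ and a bit $a$, the *literal state* $\ell_{i,a}$ has one action. It moves to $t_{j,\alpha}$ for a uniformly random $\alpha$ with $\alpha(i)\ne a$.

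The checkers will be specified later. Each is acyclic and toll-free, and its *leaves* are literal states, $\bot$ or the false state.

Some policy pays no toll, so the excess of a policy is its expected toll. We call a policy *long* if it can reach the hub, and *short* otherwise. If a long policy goes at exactly one toll state of block $d$, it *selects* an assignment $w$ of all the variables. This assignment consists of its choices at $c_1,\dots,c_{d-1}$, that toll state, and its choice at the hub. A leaf is *true under $w$* if it is $\bot$ or a state $\ell_{i,a}$ with $w(i)=a$. All other leaves are false.

**Proposition 3.1.** *For any checkers, the following hold.*

*(a) Short policies have excess at most $d-1$. Their number $K_0$ lies between $2^{|X|}$ and $3\cdot2^{|X|}$, and $K_0=1$ if $X$ is empty.*

*(b) Long policies have excess at least $d$, and those with excess below $d+1$ select an assignment.*

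*(c) If $\pi$ selects $w$ and its first pass through the checker reaches a false leaf with probability $q$, measured from $\bar s$, then $e(\pi)\ge d+q/b$.*

*(d) Suppose that some choices in the checker of $w|_Z$ lead only to leaves that are true under $w$. Then some policy selects $w$, makes these choices, and has excess exactly $d$.*

*Proof.* Before the first visit to the hub, block $j$ is entered at time $2j-1$. Each toll state visited at that time is visited with probability $p_j$, so going there contributes exactly $1$ to the excess.

A short policy either stops in a block $j<d$, which can happen in $u_1\cdots u_j$ ways, or stops at all states of block $d$, which can happen in $2^{|X|}$ ways. Since each $u_j\ge2$, this gives (a).

A long policy goes in each of the first $d-1$ blocks and at one or more states of block $d$. This gives (b).

For (c), consider a false literal state of block $j$. It moves to the selected toll state with probability $\frac12\cdot\frac2{u_j}$, and the policy goes there. The expected further toll is thus at least $1/(u_jp_j)\ge1/b$, both for $j<d$ and for $j=d$. The false state also charges at least $1/b$.

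For (d), let the policy stop at all unselected toll states. A true literal state leads only to such states, so no toll is paid after the hub. □

### 3.3. Lower bound on the size of linear programs

We first use checkers that force the policy to report every small part of its assignment.

**Theorem 3.1.** *For every constant $\kappa\ge0$, there are SSPs of horizon $2$ and size $m\to\infty$, and numbers $k=m^{\kappa+o(1)}$, with the following property. The $k$ best policies are strictly better than all others, and the convex hull $P$ of the occupation measures of the others satisfies*
$$\operatorname{xc}(P)\ge k\,m^{2-o(1)}.$$
*For $\kappa=0$, one can take $k=1$.*

*Proof.* Choose $|X|:|Y|:|Z|=\kappa:1:1$ up to rounding. Let $p$ be a prime in $[\sqrt v,2\sqrt v]$, and let $r=2\lfloor v/p\rfloor$.

The root of the checker for $z$ moves to a state $q_{z,S}$, where $S$ is a uniformly random set of $r$ variables. This state has one action for each $a\in\{0,1\}^S$ that agrees with $z$ on $S\cap Z$. The action moves to $\ell_{i,a(i)}$ for a uniformly random $i\in S\setminus Z$, or to $\bot$ if $S\subseteq Z$.

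Then $2^{|Z|}\le m\le2^{|Z|+O(\sqrt v\log v)}$. By Proposition 3.1, the $k=K_0$ best policies are the short ones. Since $2^v=km^{2-o(1)}$, it suffices to show that $\operatorname{xc}(P)\ge2^{v-o(v)}$.

The long policies with excess $d$ span a face of $P$. Each of them selects an assignment $w$, and by Proposition 3.1(c) it chooses $w|_S$ at $q_{z,S}$, where $z=w|_Z$. It pays no toll after the hub, so it never returns to the hub. Hence it visits each $q_{z,S}$ exactly $p_d/\big(8\binom vr\big)$ times in expectation. By Proposition 3.1(d), every $w$ occurs.

Summing the coordinates $x(q_{z,S},a)$ over $z$ and rescaling therefore maps this face onto
$$P'=\operatorname{conv}\Big\{\big(\mathbf 1[w|_S=a]\big)_{|S|=r,\ a\in\{0,1\}^S}:\ w\in\{0,1\}^v\Big\}.$$
On the cube, every polynomial of degree at most $r$ in $w$ is a linear function of these coordinates. For $t\in\{0,1\}^v$, let
$$R(t,w)=\prod_{j=1}^{\lfloor v/p\rfloor}\big(\operatorname{dist}(t,w)-jp\big)^2,$$
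where $\operatorname{dist}$ is the Hamming distance. This polynomial in $w$ is nonnegative and has degree at most $r$, so it is the slack of a valid inequality of $P'$. By Yannakakis' theorem, $R$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative rank-one matrices.

Fix one summand, and let $A$ be the set of $t$ at which its diagonal entry is positive. Then $R$ is positive on $A\times A$, so no two distinct members of $A$ have a distance divisible by $p$. Over $\mathbb F_p$, the matrix $1-\operatorname{dist}(t,w)^{p-1}$ on $A\times A$ is therefore the identity. Its rows are polynomials of degree at most $p-1$ in $w$, which gives
$$|A|\le\sum_{i<p}\binom vi=2^{O(\sqrt v\log v)}.$$
All $2^v$ diagonal entries of $R$ are positive, so these sets $A$ cover the cube. Hence $\operatorname{xc}(P)+1\ge2^{v-O(\sqrt v\log v)}$. □

In particular, deleting only the optimal policy can nearly square the size of the linear program. Note that the theorem concerns descriptions of the unlisted policies that are valid for all cost vectors, as the cells of Section 2.3 are. The next result also covers algorithms that exploit the given costs.

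### 3.4. Lower bound on the running time

Fix $\kappa\ge0$. We consider instances of horizon $2$ whose size and costs are at most $M$, and whose numbers are rationals with $O(\log(M/\xi))$ bits. There are two tasks.

- **Ranking.** Given an SSP and $k\le2M^\kappa$, output the first $k$ policies of an $(\epsilon,\xi)$-ranking.
- **Closing the gap.** Given a feasible C-SSP with one constraint and a dual optimal multiplier, output a $\xi$-solution. The output must always be correct, but the time bound is required only when $K((1+\epsilon)\Gamma+\xi)\le2M^\kappa$.

**Theorem 3.2.** *Let $\kappa\ge0$, $0<\beta\le1$ and $\delta>0$ be constants.*

*(a) Suppose that either task can be done in time $O(M^{\kappa+1+\beta-\delta})$ for $\epsilon=M^{-\beta}$ and $\xi=1/M$. Then, for some $\delta'>0$, satisfiability of Boolean formulas $\Phi$ with $v$ variables can be decided in time $2^{(1-\delta')v}|\Phi|^{O(1)}$.*

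*(b) Suppose that either task can be done in time $M^{\kappa+2-\delta}\log^{O(1)}(1/\xi)$ for $\epsilon=0$ and all $0<\xi\le1/2$. Then the same conclusion holds for Boolean circuits.*

*Proof.* Let $\Phi$ consist of AND and OR gates of fan-in two over literals, and let $D$ be its depth. For a formula, we may assume $D=O(\log|\Phi|)$ after a polynomial increase in size [23].

**Checkers.** The checker for $z$ is a copy of $\Phi$. An AND gate has one action, which moves to a uniformly random input. An OR gate has one action for each input. A literal on $X\cup Y$ is the corresponding literal state. A literal on $Z$ is $\bot$ if $z$ satisfies it, and the false state otherwise.

If $w$ satisfies $\Phi$, choose a true input at each true OR gate. Proposition 3.1(d) then gives a long policy with excess $d$.

If $w$ falsifies $\Phi$, then under any choices there is a path of false gates from the root to a false leaf. The root is reached with probability $p_d/4$, and each step of this path has probability at least $1/4$. By Proposition 3.1(b) and (c), a long policy therefore selects a satisfying assignment whenever its excess is below $d+\omega$, where
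$$\omega=\frac{p_d}{4^{D+1}b}=\frac1{2\cdot4^{D+d}\,b\,u_d}.$$
Assume for now that
$$\epsilon\le\omega/(8d),\qquad \xi\le\omega/8. \tag{1}$$

**Ranking.** Request $K_0+1$ policies. If $\Phi$ is satisfiable, at least this many policies have excess at most $d$. Each output then has excess at most $(1+\epsilon)d+\xi<d+\omega$. One output is long, so it selects a satisfying assignment. We can thus decide satisfiability by evaluating $\Phi$ on the assignments that the outputs select.

**Closing the gap.** Add a toll-free action *exit* at $\bar s$, which moves to $\bot$. Since $\bar s$ is never revisited, this adds one policy. Call exit and the go actions of block $d$ *marked*. Let $\theta=d+\omega/2$ and $\lambda=\theta/(1-p_d)$, and set
$$C_0=C+\lambda\,\mathbf 1[\text{marked}],\qquad C_1=1-\mathbf 1[\text{marked}],\qquad \Delta_1=2-p_d .$$
Then $C_0+\lambda C_1=C+\lambda$, so the Lagrangian excess is again the expected toll. Moreover, $g(\pi)$ is $p_d$ minus the expected number of marked actions, and $f(\pi)=L(\lambda)+e(\pi)-\lambda g(\pi)$. There are three kinds of policies.

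- The exit policy has $e=0$, $g=p_d-1<0$ and $f=L(\lambda)+\theta$.
- The original short policies have $g=p_d>\xi$, and one of them has $e=0$.
- Long policies have $g\le0$, and hence $f\ge L(\lambda)+e$. Those with $e=d$ have $g=0$.

Two minimizers of $L(\lambda,\cdot)$ have slopes of opposite signs, so $\lambda$ is dual optimal.

If $\Phi$ is unsatisfiable, then $\Gamma=\theta$, and the exit policy is the only $\xi$-solution. By (1), we also have $(1+\epsilon)\Gamma+\xi<d+\omega$, so $K((1+\epsilon)\Gamma+\xi)=K_0+1$.

If $\Phi$ is satisfiable, then $f^*\le L(\lambda)+d$, and the exit policy is not a $\xi$-solution. We therefore run the algorithm up to its time bound, and answer "unsatisfiable" exactly when it returns the exit policy.

**Parameters.** In case (b), put $\beta=1$. We may assume $\delta<\beta$. Let $\sigma=\kappa+1+\beta$ and $\gamma=\delta/(2\sigma)$. Choose $|X|:|Y|:|Z|=\kappa:\beta:1$ up to rounding, and let $M=\lceil2^{v/((1-\gamma)\sigma)}\rceil$. Then
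$$2^{|X|}=O(M^{(1-\gamma)\kappa}),\qquad u_d=O(M^{(1-\gamma)\beta}),\qquad 2^{|Z|}=O(M^{1-\gamma}),$$
while $v$, $b$ and $4^d$ are all $M^{o(1)}$.

We may assume $|\Phi|\le2^{\gamma'v}$ for a sufficiently small constant $\gamma'>0$, since otherwise exhaustive search takes time $|\Phi|^{O(1)}$. The instance has size $O(2^{|Z|}|\Phi|+v(b+u_d))$. For large $v$, its size and costs are therefore at most $M$, and $K_0+1\le2M^\kappa$.

In case (a), $4^D=|\Phi|^{O(1)}$, so (1) holds for $\epsilon=M^{-\beta}$ and $\xi=1/M$. In case (b), take $\xi=\omega/8$, for which $\log(1/\xi)=O(D+v)$. In both cases, the total time is
$$M^{\sigma-\delta}|\Phi|^{O(1)}=2^{v(\sigma-\delta)/(\sigma-\delta/2)}|\Phi|^{O(1)},$$
as required. □

## 4. Approximation: Local Candidate Generation

The hard instances hide their information in return probabilities of about $1/u_d$. We now show that returns with probability below about $\epsilon$ can be ignored. This lets us estimate a cell from a small neighborhood of its deviating state.

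Throughout this section, $0<\epsilon\le1$, $\eta=\epsilon/4$ and $\rho=1/(1-\eta)$, so that $\rho^2\le1+\epsilon$. A *solve* returns a policy whose value is within $\zeta\ge0$ of the optimum at every state. Improper policies are allowed. We only require that each policy returned for a cell takes at most $H$ expected steps from every state from which it is proper.

### 4.1. Estimating the value of a candidate

We begin with the neighborhoods, which are computed by backward push [12].

**Proposition 4.1.** *Let $\tau$ be a returned policy, and let $\mathcal D$ be the set of non-goal states from which it is proper. Given its occupation measure, $O(mH^2/\eta)$ operations suffice to compute sets $U_s\subseteq\mathcal D$ and numbers $\hat h^\tau(s)$, for all $s\in\mathcal D$, such that:*

*(a) $s\in U_s$, and $h^\tau(t,s)\le\eta$ for $t\in\mathcal D\setminus U_s$;*

*(b) each state lies in at most $2H/\eta$ of the sets;*

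*(c) $h^\tau(s)\le\hat h^\tau(s)\le\rho\,h^\tau(s)$.*

*Proof.* Let $T_\tau$ be the transition matrix of $\tau$ on $\mathcal D$, and let $G=(I-T_\tau)^{-1}$. The rows of $G$ sum to at most $H$.

For each $s$, start with $\phi_s=0$ and with $r$ equal to the unit vector at $s$. While some $r(u)$ exceeds $\eta/(4H)$, *push* at $u$. That is, let $a=r(u)$, add $a$ to $\phi_s(u)$, reset $r(u)$ to zero, and add $aT_\tau(t,u)$ to every $r(t)$.

Since $G=I+GT_\tau$, a push preserves the identity $G(\cdot,s)=\phi_s+Gr$. At termination, we therefore have
$$G(t,s)-\eta/2\le\phi_s(t)\le G(t,s). \tag{2}$$
There are at most $4HG(u,s)/\eta$ pushes at $u$, and hence at most $4H^2/\eta$ over all $s$. A push costs a constant times one plus the in-degree of $u$, which gives the operation count.

Let $U_s=\{t:\phi_s(t)>\eta/2\}$. The first push puts $s$ in $U_s$. The rest of (a) follows from (2) and $h^\tau(t,s)\le G(t,s)$, and (b) follows from the row sums. Finally, $h^\tau(s)=G(\bar s,s)/G(s,s)$ and $G(s,s)\ge1$, so $\hat h^\tau(s)=G(\bar s,s)/\phi_s(s)$ satisfies (c). □

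Suppose that $\tau$ is obtained by solving a cell and is then inserted in the tree. We call $\tau$ the *creator* of the new nodes. Let $\nu$ be one of them, and let $s=s_\nu$. Write $W_\nu$ for the optimal value function of its cell, and $w_\nu=W_\nu(s)$. This cell is a restriction of the one that was solved, so
$$V^\tau\le W_\nu+\zeta. \tag{3}$$

The *local problem* of $\nu$ is its cell restricted to $U_s$. On leaving $U_s$ for a state $t$, it charges $V^\tau(t)$ and stops. Let $y$ be its optimal value at $s$, and define
$$\hat w_\nu=V^\tau(s)+\rho\,\big(y-V^\tau(s)\big)^+ .$$

**Proposition 4.2.** $w_\nu\le\hat w_\nu\le V^*(s)+\rho\,(w_\nu-V^*(s)+\zeta)$.

*Proof.* For the first inequality, we may assume $y<\infty$. From $s$, follow an optimal local policy until it leaves $U_s$, and then follow $\tau$ until a goal or $s$ is reached. This round uses only actions of the cell, and it ends at $s$ with some probability $q\le\eta$. Continuing with $\tau$ forever would give total expected cost $y$, so one round costs $y-qV^\tau(s)$. Repeating rounds gives
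$$w_\nu\le\frac{y-qV^\tau(s)}{1-q}=V^\tau(s)+\frac{y-V^\tau(s)}{1-q}\le\hat w_\nu .$$

For the second inequality, run an optimal policy of the cell in the local problem. By (3), this shows $y\le w_\nu+\zeta$. Also, $V^*(s)\le V^\tau(s)\le w_\nu+\zeta$. Hence
$$\hat w_\nu-V^*(s)\le\rho\big(\max\{y,V^\tau(s)\}-V^*(s)\big)\le\rho\,(w_\nu-V^*(s)+\zeta).\qquad□$$

This estimates the cost from $s$ onward. The best policy of the cell may also change its way of reaching $s$, and the local problem does not see such changes. The key observation is that, by the time the cell matters, a listed policy already reaches $s$ in the right way.

For any listed policy $\tau$ that extends $\nu$, define
$$Q(\nu,\tau)=J(\tau)+h^\tau(s)\big(w_\nu-V^\tau(s)\big)^+ .$$
Define $\hat Q(\nu,\tau)$ in the same way, with $\hat h^\tau(s)$ and $\hat w_\nu$ in place of $h^\tau(s)$ and $w_\nu$.

**Proposition 4.3.** *Suppose that the cell of $\nu$ has not changed since $\nu$ was created.*

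*(a) Every listed extension $\tau$ of $\nu$ satisfies*
$$W_\nu(\bar s)\le Q(\nu,\tau)\le\hat Q(\nu,\tau)\le J^*+\rho^2\big(Q(\nu,\tau)-J^*+\zeta\big).$$

*(b) If the cell contains a best unlisted policy, then some listed extension $\tau$ has $Q(\nu,\tau)\le W_\nu(\bar s)+\zeta$.*

*Proof.* (a) Following $\tau$ until $s$ and then acting optimally is a strategy in the cell, and it costs at most $Q(\nu,\tau)$. The second inequality follows from Propositions 4.1(c) and 4.2.

For the third, write $h=h^\tau(s)$, $F=(w_\nu-V^\tau(s))^+$ and $E=V^\tau(s)-V^*(s)\ge0$. Following $\tau$ until $s$ and then acting optimally in the original SSP shows that $hE\le e(\tau)$. Proposition 4.2 gives
$$(\hat w_\nu-V^\tau(s))^+\le\rho F+(\rho-1)E+\rho\zeta.$$
Therefore,
$$\hat Q(\nu,\tau)-J^*\le e(\tau)+\rho^2hF+\rho(\rho-1)e(\tau)+\rho^2\zeta\le\rho^2\big(e(\tau)+hF+\zeta\big).$$

(b) Let $\pi$ be the creator of $\nu$. If $w_\nu\le V^\pi(s)$, then $Q(\nu,\pi)=J(\pi)\le W_\nu(\bar s)+\zeta$ by (3).

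Otherwise, let $z=w_\nu-V^\pi(s)>0$. This number is finite, because the cell contains a proper policy, which reaches $s$. Following $\pi$ until $s$ shows that $W_\nu(t)\le V^\pi(t)+h^\pi(t,s)z$ at every successor $t$ of $(s,\pi(s))$. Let $q<1$ be the probability that $\pi$ returns to $s$. Then
$$C(s,\pi(s))+\sum_tT(s,\pi(s),t)W_\nu(t)\le V^\pi(s)+qz<w_\nu. \tag{4}$$

Let $\sigma$ be optimal in the cell from all states, and obtain $\tau$ from $\sigma$ by switching to $\pi(s)$ at $s$. By (4), we have $V^\tau\le W_\nu$ and $V^\tau(s)<w_\nu$. The two policies agree until $s$ is reached, and $h^\tau(s)>0$. Hence
$$W_\nu(\bar s)=J(\sigma)=J(\tau)+h^\tau(s)\big(w_\nu-V^\tau(s)\big)>J(\tau).$$
Thus $\tau$ is strictly better than a best unlisted policy, so it is listed. It extends $\nu$, and $Q(\nu,\tau)=W_\nu(\bar s)$. The quantities $J(\tau)$, $h^\tau(s)$ and $V^\tau(s)$ depend only on states reachable from $\bar s$, so the actions of the listed copy at other states do not matter. □

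### 4.2. Ranking algorithm

Algorithm 1 keeps a key for each node in a priority queue. Once a node has supplied a policy, its key comes from a full solve. Every other node uses the estimates above, which are updated whenever a listed policy passes through it.

**Algorithm 1: Local-Ranking**

**Input:** SSP instance, relative error $\epsilon$, bound $H$

1. Create the empty prefix, and give it the key $J^*$.
2. While some key is finite, repeat lines 3–7.
3. Take a node $\nu$ with the least key. Solve its cell, output the resulting policy $\tau$, and insert $\tau$ in the tree.
4. Mark $\nu$ as *used*. Set its key to the optimal cost from $\bar s$ of its new, smaller cell.
5. Compute $V^\tau$, the occupation measure of $\tau$, and the data of Proposition 4.1.
6. For each new node $\nu'$, solve its local problem, store $\hat w_{\nu'}$, and give it the key $\infty$.
7. For each unused node $\nu'$ that $\tau$ extends, lower its key to $\hat Q(\nu',\tau)$ if that is smaller.

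**Theorem 4.1.** *(a) Suppose that solves and arithmetic are exact, and that $H$ bounds the returned policies as above. Then Algorithm 1 produces an $(\epsilon,0)$-ranking of all proper policies. Each of the first $k$ policies requires:*

- *two solves of size at most $m$ and two linear systems;*
- *local solves of total size $O(mH/\epsilon)$;*
- *$O(mH^2/\epsilon+n\log(kn))$ further operations.*

*(b) For an SSP of horizon $H$ and any $\xi>0$, it produces an $(\epsilon,\xi)$-ranking in $\tilde O(mH^2/\epsilon)$ time per policy.*

*Proof.* Suppose that every solve is accurate to $\zeta$, and that every computed key is within $\zeta$ of its defined value. The cell of an unused node has never changed. Its key is the minimum of $\hat Q$ over all its listed extensions, because none of them precedes its creator.

By Proposition 4.3(a), every defined key is at least the optimal cost of its cell. So the policy output in line 3 costs at most the least computed key plus $2\zeta$.

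Let $e^*$ be the least excess of an unlisted policy, and consider the cell that contains such a policy. If its node is used, the defined key is $J^*+e^*$. Otherwise, Proposition 4.3 bounds the defined key by $J^*+\rho^2(e^*+2\zeta)$. In particular, the algorithm does not stop while a proper policy remains. Since $\rho^2\le1+\epsilon\le2$, the output has excess at most
$$\rho^2(e^*+2\zeta)+3\zeta\le(1+\epsilon)e^*+7\zeta .$$

The new nodes have distinct states $s_{\nu'}$. By Proposition 4.1(b), each transition of the SSP therefore occurs in $O(H/\epsilon)$ local problems. Lines 4, 6 and 7 perform $O(n)$ queue operations. Taking $\zeta=0$ proves (a).

For (b), take $\zeta=\xi/7$. All cells and local problems have horizon at most $H$. Under any strategy, the process survives another $2H$ steps with probability at most $1/2$. Hence $O(H\log(HC_{\max}/\xi'))$ linear-time sweeps give all values and occupation measures within $\xi'$, and the greedy policies are within $2H\xi'$ of optimal.

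Each key is formed from a constant number of these quantities, all bounded by a polynomial in $H$ and $C_{\max}$. The only divisions are by $\phi_s(s)\ge1$ and by $1-\eta$. So $\xi'=\xi/\operatorname{poly}(H,C_{\max})$ suffices.

Finally, logarithmic precision is enough. An error made in each sweep is amplified by at most $H$. Rounding a push update down changes $\phi_s+Gr$ by at most $H$ times the rounding error, and (2) leaves a margin of $\eta/4$ for these errors. □

For $H=2$ and $\epsilon=M^{-\beta}$, listing $2M^\kappa$ policies takes time $M^{\kappa+1+\beta+o(1)}$. This matches Theorem 3.2(a).

### 4.3. Closing the duality gap

An approximate order still gives valid lower bounds. Unlike candidate pruning in [2], it therefore keeps a termination condition.

**Corollary 4.1.** *Let $\lambda\ge0$ be any multiplier for a feasible C-SSP. Under the assumptions of Theorem 4.1(a), an optimal policy is found and certified after at most $K((1+\epsilon)\Gamma)+1$ policies have been listed. For horizon $H$ and a constant number of constraints, a $\xi$-solution is found in time*
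$$\tilde O\big(K((1+\epsilon)\Gamma+\xi)\cdot mH^2/\epsilon\big).$$

*Proof.* Let $\zeta=\xi/9$, with $\zeta=0$ in the exact case. Compute an $(\epsilon,\zeta)$-ranking of the Lagrangian SSP, and evaluate $L(\lambda)$ and each $e,f,g_i$ within $\zeta$. Accept a listed policy if all its computed $g_i$ are at most $\zeta$. Let UB be the least computed $f$ among the accepted policies.

Stop when no policy remains, or when the computed values of the last policy $\pi$ satisfy
$$e(\pi)>(1+\epsilon)\big(\mathrm{UB}-L(\lambda)\big)+4\zeta .$$
In the latter case, the true values satisfy this inequality with $\zeta$ in place of $4\zeta$. So every unlisted policy has excess above $\mathrm{UB}-L(\lambda)$, and every feasible unlisted policy costs more than UB. An optimal policy $\pi^*$ is accepted if it is listed, so $\mathrm{UB}\le f^*+\zeta$ in all cases. The incumbent is therefore a $2\zeta$-solution.

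Conversely, suppose that a listed policy has excess above $(1+\epsilon)\Gamma+9\zeta$. Since $e(\pi^*)\le\Gamma$, the policy $\pi^*$ has already been listed. Then $\mathrm{UB}\le f^*+\zeta$, and the test succeeds. Theorem 4.1 gives the running time. □

This matches the second task of Theorem 3.2(a). Moreover, widening the gap is expensive only for special values of $\Gamma$. Let $e_j$ be the $j$-th smallest excess, and suppose that $K((1+\epsilon)\Gamma)>2K(\Gamma)$. Some power of two $j$ lies in $(K(\Gamma),2K(\Gamma)]$, and it satisfies $\Gamma<e_j\le(1+\epsilon)\Gamma$. Among gaps with $K(\Gamma)\le k$, the count therefore more than doubles only inside $1+\log_2k$ intervals of the form $[e_j/(1+\epsilon),e_j)$.

## 5. Conclusion

This paper studies the cost per policy of closing a duality gap by enumeration. On sparse instances, the decomposition used by Hong and Williams is essentially the smallest possible linear description of the remaining policies. Its running time has the optimal exponent unless circuit satisfiability has an exponential speed-up. For bounded horizon, a relative error $\epsilon$ in the order replaces the factor $n$ by about $1/\epsilon$. This exponent is also optimal, unless formula satisfiability has an exponential speed-up.

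The running-time lower bounds are conditional, and they are tight in terms of $k$, $m$ and $\epsilon$ rather than separately in $n$. We have not evaluated Algorithm 1 experimentally, and its guarantee improves on $n$ solves only when $H/\epsilon$ is smaller than $n$. The main open question is whether the dependence on $H$ can be removed, as it can for deterministic graphs [11].

## References

[1] E. A. Feinberg, Constrained discounted Markov decision processes and Hamiltonian cycles, Mathematics of Operations Research 25 (2000).

[2] S. Hong, B. C. Williams, An anytime algorithm for constrained stochastic shortest path problems with deterministic policies, Artificial Intelligence 316 (2023) 103846.

[3] G. Y. Handler, I. Zang, A dual algorithm for the constrained shortest path problem, Networks 10 (1980).

[4] J. Y. Yen, Finding the k shortest loopless paths in a network, Management Science 17 (1971).

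[5] E. L. Lawler, A procedure for computing the k best solutions to discrete optimization problems and its application to the shortest path problem, Management Science 18 (1972).

[6] J. Schmalz, F. Trevizan, Solving constrained stochastic shortest path problems with scalarisation, arXiv:2508.17446 (2025).

[7] J. McMahan, Deterministic policies for constrained reinforcement learning in polynomial time, arXiv:2405.14183 (2024).

[8] P. Dai, J. Goldsmith, Ranking policies in discrete Markov decision processes, Annals of Mathematics and Artificial Intelligence 59 (2010).

[9] L. R. Nielsen, D. Pretolani, K. A. Andersen, Finding the K shortest hyperpaths using reoptimization, Operations Research Letters 34 (2006).

[10] V. Vassilevska Williams, R. Williams, Subcubic equivalences between path, matrix, and triangle problems, Journal of the ACM 65 (2018).

[11] A. Bernstein, A nearly optimal algorithm for approximating replacement paths and k shortest simple paths in general graphs, in: SODA, 2010.

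[12] R. Andersen, C. Borgs, J. Chayes, J. Hopcroft, V. Mirrokni, S.-H. Teng, Local computation of PageRank contributions, in: WAW, 2007.

[13] G. Angulo, S. Ahmed, S. S. Dey, V. Kaibel, Forbidden vertices, Mathematics of Operations Research 40 (2015).

[14] P. Frankl, R. M. Wilson, Intersection theorems with geometric consequences, Combinatorica 1 (1981).

[15] M. Kwan, L. Sauermann, Y. Zhao, Extension complexity of low-dimensional polytopes, Transactions of the American Mathematical Society 375 (2022).

[16] C. H. Papadimitriou, J. N. Tsitsiklis, The complexity of Markov decision processes, Mathematics of Operations Research 12 (1987).

[17] A. Abboud, T. D. Hansen, V. Vassilevska Williams, R. Williams, Simulating branching programs with edit distance and friends, in: STOC, 2016.

[18] After ETH: Subexponential parameterized algorithms for undirected paths and cycles, arXiv:2612.13406 (2026).

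[19] R. Williams, Improving exhaustive search implies superpolynomial lower bounds, SIAM Journal on Computing 42 (2013).

[20] D. P. Bertsekas, Dynamic Programming and Optimal Control, Vol. II, 4th ed., Athena Scientific, 2012.

[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences 43 (1991).

[22] E. Balas, Disjunctive programming: Properties of the convex hull of feasible points, Discrete Applied Mathematics 89 (1998).

[23] P. M. Spira, On time-hardware complexity tradeoffs for Boolean functions, in: Fourth Hawaii International Conference on System Sciences, 1971.
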